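# The Exact Order and Error of the Mixed Lognormal Estimator for Gamma and Inverse Gaussian Risks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a portfolio of $T$ policies with mixed Poisson claim counts, the moment estimators of Lindsay and Carriere can use as many components as the empirical moment matrices allow. Suppose the tail of the risk density is within polynomial factors of $e^{-\lambda/\theta}$. We prove that this number is $\kappa(\theta)\log T+O((\log\log T)^2)$ with probability tending to one. The constant $\kappa(\theta)<1/4$ is explicit and changes form at $\theta=(\sqrt2-1)/2$. For generalized inverse Gaussian risks, including gamma risks, we show that lognormal smoothing cannot help at this maximal order. However the smoothing parameter is chosen, the total variation error tends to 1 in probability, and $\sqrt{\log T}$ times the uniform error tends to an explicit constant. This constant is finite except for gamma risks with shape below $1/2$.

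**Keywords:** Risk distribution, moment matrices, Laguerre polynomials, exact rate of convergence.

**Abbreviated Title:** Order of the Lognormal Estimator

## 1. Introduction

Let the claim counts $N_1,\ldots,N_T$ of a portfolio be independent, with common probability function

$$p(N)=\int_0^\infty \frac{e^{-\lambda}\lambda^N}{N!}\,dF(\lambda),\qquad N=0,1,\ldots \tag{1.1}$$

Write $\hat p(N)$ for the proportion of policies with $N$ claims. The $j$th moment of the risk distribution $F$ has the unbiased estimator

$$\hat m_j=\sum_N N(N-1)\cdots(N-j+1)\,\hat p(N). \tag{1.2}$$

Let $\hat\rho$ be the largest $\rho$ for which a distribution with exactly $\rho$ atoms in $(0,\infty)$ has the moments $\hat m_1,\ldots,\hat m_{2\rho-1}$. That distribution is the estimator of Lindsay (1989). Carriere (1993) matches the same moments with a mixture $\tilde F_\sigma$ of $\hat\rho$ lognormal distributions sharing a smoothing parameter $\sigma$. We call $\sigma$ *admissible* when such a mixture exists. For continuous, moment-determinate $F$, Carriere shows that $\hat\rho\to\infty$ and $\sup|\tilde F_\sigma-F|\to0$ almost surely.

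We will determine how far these two statements can be strengthened. Throughout, $F$ has a density $f$, and for some positive $\theta,\lambda_0,c,C$ and some integer $A\ge0$,

$$c\lambda^{-A}e^{-\lambda/\theta}\le f(\lambda)\le C\lambda^{A}e^{-\lambda/\theta}\qquad(\lambda\ge\lambda_0). \tag{A}$$

Some results need the generalized inverse Gaussian form

$$f(\lambda)\propto\lambda^{\alpha-1}e^{-\lambda/\theta-\chi/\lambda},\qquad\text{with }\chi>0,\text{ or with }\chi=0<\alpha. \tag{B}$$

This family contains the gamma and inverse Gaussian laws, and it satisfies (A) for every $\lambda_0>0$. With $r=\theta/(1+\theta)$, define

$$\kappa=\kappa(\theta)=\max_{0<\gamma\le1/2}\ \frac{\gamma}{2\log\dfrac{2-r-r^\gamma}{r^\gamma-r}}. \tag{1.3}$$

Under (A) we will prove that, with probability tending to one,

$$\hat\rho=\kappa\log T+O\big((\log\log T)^2\big). \tag{1.4}$$

Under (B) we will prove that, in probability and uniformly over admissible $\sigma$,

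$$\sqrt{\log T}\,\sup_{\lambda>0}|\tilde F_\sigma(\lambda)-F(\lambda)|\ \to\ K=\frac\pi2\sqrt{\frac\theta\kappa}\ \sup_{\lambda>0}\sqrt\lambda f(\lambda), \tag{1.5}$$

and that the total variation distance from $\tilde F_\sigma$ to $F$ tends to 1. Thus no choice of $\sigma$ improves the rate or the constant, and none gives an $L^1$-consistent density estimator. These results concern the order $\hat\rho$ used in Carriere's asymptotic theorem. We make no claim about smaller orders.

We turn to earlier work. Estimation of $F$ through a moment problem goes back to Tucker (1963). The closest results to ours are the consistency theorems of Lindsay and Carriere, which give no rate. Hengartner (1997) and Roueff and Rydén (2005) found optimal rates for polynomial series estimators of bounded risks, and Comte and Genon-Catalot (2015) studied Laguerre series. Those estimators are not constrained by positivity. Kim (2026) obtains a polynomial total variation rate by likelihood methods, for gamma mixtures with known shape and rates in a known compact interval.

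The loss of positivity in noisy moment matrices is discussed by Wu and Yang (2020) and Abbott et al. (2026), who repair it by projection. Polyanskiy and Wu (2020) prove logarithmic upper bounds for the number of atoms of the nonparametric maximum likelihood estimator. Like them, we use Jensen's formula to count atoms. We know of no earlier determination of the constant in (1.4) or (1.5).

## 2. A Noisy Moment Problem

For a sequence $m$, let $\rho(m)$ be the first $j$ at which one of the matrices $(m_{u+v})_{u,v=0}^j$ and $(m_{u+v+1})_{u,v=0}^j$ has a nonpositive determinant. A distribution with exactly $\rho$ atoms in $(0,\infty)$ and moments $m_1,\ldots,m_{2\rho-1}$ exists if and only if $\rho\le\rho(m)$, and it is then unique (Shohat and Tamarkin 1943; Lindsay 1989). So $\hat\rho=\rho(\hat m)$.

A value $\sigma\ge0$ is admissible when $m_j^*=\hat m_je^{-j^2\sigma^2/2}$ satisfies $\rho(m^*)\ge\hat\rho$. Let $G_\sigma$ be the distribution with $\hat\rho$ atoms that corresponds to $m^*$. Then $\tilde F_\sigma$ is the law of $\beta e^{\sigma Z}$, where $\beta\sim G_\sigma$ and $Z$ is an independent standard normal variable. Lindsay's estimator is $\tilde F_0$.

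Define linear functionals on polynomials by $\Lambda(P)=\int P\,dF$ and $\hat\Lambda(\lambda^j)=\hat m_j$. Then $\hat\rho>n$ exactly when $\hat\Lambda(q^2)>0$ and $\hat\Lambda(\lambda q^2)>0$ for every real $q\ne0$ of degree at most $n$.

Put $\ell=\log T$, $h=\log\ell$ and $a=\log(1+1/\theta)$. The letters $C,c$ denote positive constants that may change from line to line, and $T$ is always large. For $0<t<1$, let

$$w(t)=1+\frac{2t}{\theta(1+t)},\qquad b(t)=1-\frac{2t^2}{\theta(1-t^2)}. \tag{2.1}$$

From now on $\gamma$ is the maximizer in (1.3), $\tau=(r^\gamma-r)/(2-r-r^\gamma)$, $w=w(\tau)$ and $b=b(\tau)$. We have

$$w=e^{a(1-\gamma)},\qquad T^{-\gamma}=\tau^{2\kappa\ell},\qquad \zeta:=\frac{2}{\tau w'(\tau)}=\frac{\theta(1+\tau)^2}{\tau}. \tag{2.2}$$

**Lemma 1.** a) The maximizer exists and is unique. Moreover $b>0$ and $aw\zeta\kappa\le1$, with equality if $\gamma<1/2$.

b) $\kappa<1/4$, and $\kappa\to1/4$ as $\theta\to\infty$.

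c) $\gamma=1/2$ if and only if $\theta\le(\sqrt2-1)/2$. In that case $\kappa=1/\big(4\log(1+2/\sqrt r)\big)$.

*Proof:* a) Put $t=e^{-u}$ and $\Gamma(u)=1-a^{-1}\log w(t)$. Then $\Gamma(0)=0$, and $\Gamma(u_0)=1/2$ at $u_0=\log(1+2/\sqrt r)$. Formula (1.3) says that $2\kappa=\max_{0<u\le u_0}\Gamma(u)/u$. The derivative

$$\Gamma'(u)=\frac{2}{a\{\theta/t+2\theta+2+(\theta+2)t\}}$$

increases strictly up to $u_1=\frac12\log(1+2/\theta)<u_0$ and decreases strictly afterwards. Hence $u\Gamma'-\Gamma$ is positive on $(0,u_1]$ and strictly decreasing beyond it. The maximizer is therefore unique and exceeds $u_1$, which means that $b>0$. At the maximizer, $2/(aw\zeta)=\Gamma'\ge2\kappa$, with equality unless the maximizer is $u_0$.

b) We have $\Gamma'(0)\le2\kappa\le\Gamma'(u_1)$, that is,

$$\frac1{4a(\theta+1)}\le\kappa\le\frac1{a(\sqrt\theta+\sqrt{\theta+2})^2}.$$

The left side tends to $1/4$. The right side is below $1/4$ because $a>2/(2\theta+1)$.

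c) By the proof of a), $\gamma=1/2$ exactly when $u_0\Gamma'(u_0)\ge1/2$. Put $s=\sqrt r$ and $I(x)=\int_0^1x^v\,dv=(x-1)/\log x$. Then $u_0\Gamma'(u_0)-1/2$ has the sign of

$$\log\Big(1+\frac2s\Big)-\frac{2(1+s)\log(1/s)}{(1-s)(2+s)}=(1-2s-s^2)\Big[\frac1{(1+s/2)I(s)}-\frac1{I(2s+s^2)}\Big].$$

Jensen's inequality and $\log(2+s)>(2+s)/3\ge s^{1/3}$ give

$$I(2s+s^2)-I(s)\ge\log(2+s)\int_0^1vs^v\,dv\ge\tfrac12s^{2/3}\log(2+s)>\tfrac s2\ge\tfrac s2I(s).$$

So the bracket is positive. The condition becomes $s\le\sqrt2-1$, which is $\theta\le(\sqrt2-1)/2$. □

Next we bound polynomials in the complex plane. The Laguerre polynomials are orthonormal for $e^{-x}dx$ on $(0,\infty)$ and satisfy

$$\sum_j(-1)^jL_j(x)t^j=(1+t)^{-1}e^{xt/(1+t)}. \tag{2.3}$$

We use three classical facts (Szegő 1975). First, $|L_j(x)|\le e^{x/2}$ for $x\ge0$. Second, the explicit coefficients give $|L_j(x)|\le e^{2\sqrt{j|x|}}$ for complex $x$. Third, by the three-term recurrence, multiplication by $x$ has norm at most $4j+2$ on polynomials of degree at most $j$ in $L^2(e^{-x}dx)$.

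**Lemma 2.** a) For $0<t<1$ and complex $x,z$,

$$|L_j(x)|\le\frac{t^{-j}}{1-t}\exp\Big\{\frac{t|x|}{1+t}+\frac{t^2(|x|-\operatorname{Re}x)}{1-t^2}\Big\}, \tag{2.4}$$

$$|e^zL_j(z/\theta)^2|\le\frac{t^{-2j}}{(1-t)^2}\exp\{w(t)|z|-b(t)(|z|-\operatorname{Re}z)\}. \tag{2.5}$$

b) Let $q$ be real of degree at most $n\le\ell$, and put $\|q\|^2=\int_{\lambda_0}^\infty q^2dF$. Then

$$|q(z)|\le\ell^C\|q\|\max_{j\le n}|L_j((z-\lambda_0)/\theta)|. \tag{2.6}$$

*Proof:* a) The map $v\mapsto v/(1+v)$ sends $|v|=t$ to the circle with center $-t^2/(1-t^2)$ and radius $t/(1-t^2)$. Cauchy's estimate in (2.3) gives (2.4), and (2.5) follows.

b) Write $q(\lambda_0+\theta x)=\sum q_jL_j(x)$, normalized so that $\sum q_j^2=1$. The probability density $q(\lambda_0+\theta x)^2e^{-x}$ has mean at most $4n+2$. Condition (A) and Jensen's inequality for $(\lambda_0+\theta x)^{-A}$ give $\|q\|^2\ge c\ell^{-A}$. Now apply the Cauchy–Schwarz inequality. □

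To remove lognormal smoothing, take

$$0\le\sigma\le\ell^{-0.9},\qquad0\le k\le\ell,\qquad Y=\sigma Z, \tag{2.7}$$

and define

$$DP(\lambda)=E[e^{-ikY}P(e^{iY}\lambda)],\qquad\text{so that}\qquad D\lambda^j=e^{-\sigma^2(j-k)^2/2}\lambda^j.$$

Condition (2.7) is in force whenever $D$ or $Y$ appears. Suppose that some $\sigma'\ge\sigma$ is admissible. For $j\le2\hat\rho-1$, the number $e^{\sigma^2k^2/2}\hat\Lambda(D\lambda^j)$ is then the $j$th moment of $\beta\exp\{\sigma^2k+\sqrt{\sigma'^2-\sigma^2}\,Z\}$ with $\beta\sim G_{\sigma'}$. Hence, for polynomials of degree at most $2\hat\rho-1$,

$$|P_1|\le P_2\text{ on }(0,\infty)\quad\Longrightarrow\quad|\hat\Lambda(DP_1)|\le\hat\Lambda(DP_2). \tag{2.8}$$

**Lemma 3.** Uniformly for complex $z,\nu,\eta$ with $|z|,|\nu|\le C\ell$ and $|\eta|\le C\ell^{0.6}$,

$$E\exp\{z(e^{-iY}-1)+\eta(e^{iY}-1)+i\nu Y\}=(1+o(1))\,e^{-\sigma^2(\nu-z)^2/2}.$$

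*Proof:* Put $\mu=\nu-z$ and $H(y)=z(e^{-iy}-1+iy)+\eta(e^{iy}-1)$. After a shift of the Gaussian contour, the left side is $e^{-\sigma^2\mu^2/2}E\exp H(Y+i\sigma^2\mu)$. For $|\operatorname{Im}y|\le1$ we have $H(y)=O(\ell|y|^2+\ell^{0.6}|y|)$. Therefore $H(Y+i\sigma^2\mu)=O(\ell^{-0.2}(1+Z^2))$, and the last expectation tends to 1. □

Let $U$ be the linear map sending $\lambda^j$ to $N(N-1)\cdots(N-j+1)$. Then $\hat\Lambda(P)=\sum\hat p(N)UP(N)$ and $\Lambda(P)=\sum p(N)UP(N)$. Cauchy's formula, followed by a rotation of the variable, gives

$$UDP(N)=\frac{N!}{2\pi i}\oint e^zDP(z)\frac{dz}{z^{N+1}}=\frac{N!}{2\pi i}\oint e^zP(z)\Phi_N(z)\frac{dz}{z^{N+1}}, \tag{2.9}$$

where $\Phi_N(z)=E\exp\{z(e^{-iY}-1)+i(N-k)Y\}$. For $N,|z|\le C\ell$, Lemma 3 shows that

$$\Phi_N(z)=(1+o(1))\,e^{-\sigma^2(N-k-z)^2/2}. \tag{2.10}$$

**Lemma 4.** Fix $C_1>0$. Almost surely, for all large $T$, the following holds simultaneously for all $P,M,\sigma,k$. If

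$$|e^zP(z)|\exp\{\tfrac12\sigma^2\big|w|z|-z-k\big|^2\}\le Me^{w|z|}\quad\text{for }|z|\le C_1\ell,$$

and $|P(z)|\le Mw^{|z|}$ for $|z|\ge C_1\ell$, then

$$|\hat\Lambda(DP)-\Lambda(DP)|\le M\ell^CT^{-\gamma}.$$

The exponent $C$ depends only on $F$.

*Proof:* For $1\le N\le C_1\ell$, use the second integral in (2.9) on $|z|=N/w$. For larger $N$, use the first on $|z|=N$, where $\max|DP|\le\max|P|$. Stirling's formula gives $|UDP(N)|\le CM\sqrt{N+1}\,w^N$, and this also holds for $N=0$. It remains to bound

$$W_T=\sum_N\sqrt{N+1}\,w^N|\hat p(N)-p(N)|.$$

Inserting (A) in (1.1) gives

$$c(N+1)^{-A}e^{-aN}\le p(N)\le C(N+1)^Ae^{-aN}. \tag{2.11}$$

Bound $E|\hat p(N)-p(N)|$ by $\sqrt{p(N)/T}$ for $N\le\ell/a$, and by $2p(N)$ otherwise. Since $w=e^{a(1-\gamma)}$ and $0<\gamma\le1/2$, we get $EW_T\le\ell^CT^{-\gamma}$.

The sequence $TW_T$ is a nonnegative submartingale. By Doob's inequality, its maximum over $T\le2^j$ exceeds $j^22^jEW_{2^j}$ with probability at most $j^{-2}$. The Borel–Cantelli lemma completes the proof. □

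**Lemma 5.** Take $k=0$. Almost surely, for all large $T$, all $\sigma$ in (2.7), all real $q$ of degree at most $n\le\kappa\ell$, and $P=q^2$ or $P=\lambda q^2$,

$$|\hat\Lambda(DP)-\Lambda(DP)|\le\ell^Ce^{C\sigma^2\ell^2}\tau^{2(\kappa\ell-n)}\Lambda(P).$$

*Proof:* Apply Lemma 4 with $M=\ell^Ce^{C\sigma^2\ell^2}\tau^{-2n}\|q\|^2$. Its first condition follows from (2.6) and (2.5) with $t=\tau$, because $b>0$. For large $C_1$, its second follows from (2.6) and $|L_j(x)|\le e^{2\sqrt{j|x|}}$. Finally, $\|q\|^2\le C\Lambda(P)$. □

## 3. The Order and the Smoothing Parameter

Lemma 5 keeps the moment matrices positive almost up to order $\kappa\ell$. In this section we will construct polynomials that violate (2.8) near that order. The same construction will bound both $\hat\rho$ and $\sigma$.

Let $n,m\ge0$ be nonrandom integers with $|n-\kappa\ell|+m=O(h^2)$. Put

$$z_*=\zeta n,\qquad k=(w-1)z_*=2n(1+\tau),\qquad y=\frac{z-z_*}{\sqrt{z_*}},$$

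$$Q(z)=L_n(z/\theta)^2\Big(\frac{z/\theta-k}{z_*/\theta-k}\Big)^{2m}.$$

Here $k\le\ell$ by Lemma 1b), and $z_*/\theta-k=n(1-\tau^2)/\tau$. Fix $C_1>\zeta$ so large that $4\sqrt{\ell|z|/\theta}\le\frac12|z|\log w$ for $|z|\ge C_1\ell$. We claim that, for some $c_0>0$ depending only on $\theta$,

$$|e^zQ(z)|\le C\tau^{-2n}\exp\{w|z|-2c_0|y|^2\}\qquad(|z|\le C_1\ell). \tag{3.1}$$

To see this, use (2.5) with $t=\tau e^u$, where $u=-\varepsilon(|z|/z_*-1)$ and $\varepsilon$ is small and fixed. Then $b(t)\ge b/2$ and $w(t)\le w+2u/\zeta+Cu^2$, so

$$-2nu+(w(t)-w)|z|\le-\varepsilon n(|z|/z_*-1)^2.$$

Since $|y|^2=(|z|-z_*)^2/z_*+2(|z|-\operatorname{Re}z)$, this proves (3.1) when $m=0$. The second factor of $Q$ has modulus at most $\exp\{Cm|y|/\sqrt\ell\}\le\exp\{o(1)(1+|y|^2)\}$. Decreasing $c_0$ gives (3.1) in general.

Let $B$ be a constant, and put $d=\lceil Bh\rceil$ and $R=\sqrt{4d/c_0}$. With $\mathrm{Ch}_{2d}$ the Chebyshev polynomial of the first kind, define

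$$P_1(z)=Q(z)\,\mathrm{Ch}_{2d}(y/R),\qquad P_2(z)=Q(z)\{1+(2y/R)^{2d}\}. \tag{3.2}$$

Both have degree $2(n+m+d)$, and $|P_1|\le P_2$ on the real line. However, $P_1$ is much the larger at a suitable distance above and below $z_*$, and the contour in (2.9) passes through those points.

**Lemma 6.** There is a $B$, depending only on $F$, with the following property. Let $\sigma$ be nonrandom and satisfy (2.7). If $\Lambda(DP_2)\le\tau^{2(\kappa\ell-n)}$ for all large $T$, then

$$\Pr\{|\hat\Lambda(DP_1)|\le\hat\Lambda(DP_2)\}\to0.$$

*Proof:* The constants $C,C_2,c_1$ below do not depend on $B$ or on the constant implied in $O(h^2)$. Only the threshold for $T$ does.

*Step 1: an upper bound for $P_2$.* We check the conditions of Lemma 4 with $M=C\tau^{-2n}$. The first follows from (3.1), from $(2|y|/R)^{2d}\le e^{c_0|y|^2}$, and from

$$\sigma^2\big|w|z|-z-k\big|^2\le\sigma^2(w+1)^2z_*|y|^2=o(1)|y|^2.$$

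The second follows from $|P_2(z)|\le e^{4\sqrt{\ell|z|/\theta}}(C|z|)^{2m+2d}$ and the choice of $C_1$. So, with probability tending to one,

$$\hat\Lambda(DP_2)\le V:=\ell^{C_2}\tau^{-2n}T^{-\gamma}. \tag{3.3}$$

*Step 2: a claim count with large influence.* Put $N=\lfloor w\zeta\kappa\ell-(A+1)h/a\rfloor$, so that $N=wz_*+O(h^2)$. Lemma 1a) and (2.11) give

$$Tp(N)\to\infty,\qquad w^N\sqrt{p(N)/T}\ge\ell^{-C}e^{aN(1/2-\gamma)-\ell/2}\ge\ell^{-C}T^{-\gamma}. \tag{3.4}$$

The last inequality holds because either $\gamma=1/2$ or $aN=\ell-O(h)$.

We evaluate the second integral in (2.9) for $P_1$ on the circle $z=z_*e^{is/\sqrt{z_*}}$, $|s|\le\pi\sqrt{z_*}$. We use the classical exterior Plancherel–Rotach formula

$$L_n\big(n(1+t)^2/t\big)=(1+o(1))\frac{(-1)^nt^{-n}e^{n(1+t)}}{\sqrt{2\pi n(1-t^2)}},$$

which is uniform for complex $t$ near $\tau$ (compare Szegő 1975, §8.22). It follows by Laplace's method from Cauchy's integral for (2.3) over the circle through $t$. On that circle, $t$ is a nondegenerate saddle point and the only maximum of the modulus of the exponential.

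With $z=\theta n(1+t)^2/t$, the function $z+2n(1+t)-2n\log t$ has first and second derivatives $zw(t)$ and $zb(t)$ with respect to $\log z$. Its third derivative is $O(n)$. Hence, uniformly for $|s|\le h$,

$$e^zQ(z)\Phi_N(z)e^{-iNs/\sqrt{z_*}}=(1+o(1))\,\Xi\,e^{-bs^2/2},\qquad\Xi=\frac{\tau^{-2n}e^{wz_*}}{2\pi n(1-\tau^2)}. \tag{3.5}$$

Here we used (2.10) and $N-k-z=O(h^2)-\sqrt{z_*}\,y$. These also show that $|\Phi_N(z)|\le Ce^{c_0|y|^2}$ on the whole circle.

Next, $\mathrm{Ch}_{2d}(iv)=(-1)^d\Psi(v)$, where $\Psi(v)=\cosh(2d\operatorname{arsinh}v)$. This is an even polynomial with nonnegative coefficients, and $\Psi'\le2d\Psi$ on $[0,\infty)$. Thus, for real $v$ and complex $\delta$,

$$|\Psi(v+\delta)-\Psi(v)|\le\Psi(v)(e^{2d|\delta|}-1).$$

For $|s|\le h$ we have $y=is+O(h^2/\sqrt\ell)$, and so

$$\mathrm{Ch}_{2d}(y/R)=(1+o(1))(-1)^d\Psi(s/R).$$

Together with (3.5), this shows that there is no cancellation on $|s|\le h$.

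For $0\le s\le R$ we have $\Psi(s/R)\ge\frac12\exp\{s\sqrt{c_0d}/2\}$. Integrating over $[\varepsilon\sqrt d,\varepsilon\sqrt d+1]$, with $\varepsilon$ small, yields

$$\int_{-h}^he^{-bs^2/2}\Psi(s/R)\,ds\ge e^{c_1d}$$

for some $c_1>0$. For $|s|>h$ we have $|y|\ge2|s|/\pi$. By (3.1), the integrand there is at most $Cn\Xi\exp\{-c_0|y|^2+\sqrt{c_0d}\,|y|\}$, so this range contributes $o(\Xi)$.

Write $u=UDP_1$. Since $N!\,e^{wz_*}\ge(wz_*)^N$, we conclude that

$$|u(N)|\ge\ell^{-2}\tau^{-2n}w^Ne^{c_1d}.$$

By (3.4), we can now fix $B$ so that

$$|u(N)|\sqrt{p(N)/T}\ge\ell V. \tag{3.6}$$

Also $|u(0)|\le P_2(0)\le e^{O(h^2)}$, so $|u(0)|\le|u(N)|/2$.

*Step 3: anticoncentration.* Condition on which observations lie in $\{0,N\}$ and on the values of all the others. With probability tending to one, at least $Tp(0)/2$ observations lie in $\{0,N\}$. The number equal to $N$ is then binomial with variance at least $cTp(N)$, so each of its values has probability at most $C/\sqrt{Tp(N)}$.

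The statistic $\hat\Lambda(DP_1)=T^{-1}\sum_iu(N_i)$ is an affine function of this number, with slope $(u(N)-u(0))/T$. Therefore

$$\Pr\{|\hat\Lambda(DP_1)|\le V\}\le\frac{C}{\sqrt{Tp(N)}}\Big(1+\frac{4TV}{|u(N)|}\Big)+o(1).$$

This tends to 0 by (3.4) and (3.6). Combining it with (3.3) proves the lemma. □

**Theorem 7.** Assume (A). There is a constant $C$ such that

a) almost surely, $\hat\rho\ge\kappa\log T-C\log\log T$ for all large $T$, and

b) $\Pr\{\hat\rho\le\kappa\log T+C(\log\log T)^2\}\to1$.

*Proof:* a) Use Lemma 5 with $\sigma=0$ and $n=\lfloor\kappa\ell-Ch\rfloor$. For large $C$ the relative error is below 1, so $\hat\rho>n$.

b) The classical facts preceding Lemma 2, together with (A), give

$$\int L_n(\lambda/\theta)^2\{1+(2y/R)^{2d}\}\,dF(\lambda)\le(C\ell)^{2d+A}\le e^{C_3h^2}, \tag{3.7}$$

uniformly for $\kappa\ell/2\le n\le\ell$. Take $\sigma=m=0$ and $n=\lceil\kappa\ell+C_3h^2/(2\log(1/\tau))\rceil$. Then $D$ is the identity and Lemma 6 applies. Since $\sigma=0$ is admissible, (2.8) forces $\hat\rho\le n+d$ with probability tending to one. □

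The proof also explains the transition in Lemma 1c). The largest claim count in the sample is about $\ell/a$, and the count $N$ of Step 2 is asymptotically the fraction $aw\zeta\kappa$ of it. Below $\theta=(\sqrt2-1)/2$, positivity is destroyed by fluctuations in well-populated cells. Above that value it is destroyed at the edge of the sample, much as in the freezing transition of Derrida (1981).

To bound $\sigma$, we first compute the effect of $D$ on the true distribution.

**Lemma 8.** Assume (B). Uniformly under (2.7), and over sums $P$ of squares of real polynomials of degree at most $\ell$,

$$\Lambda(DP)=(1+o(1))\int P(\lambda)e^{-\sigma^2(\lambda/\theta-k)^2/2}\,dF(\lambda)\ \ge\ e^{-C\ell^{0.2}}\Lambda(P).$$

*Proof:* We may take $P=q^2$ with $\Lambda(P)=1$. By (2.6), $|P(z)|\le\exp\{C\sqrt{\ell(1+|z|)}\}$. Call a term negligible if it is $O(\exp\{-c\ell^{0.6}\})$. In

$$\Lambda(DP)=E\Big[e^{-ikY}\int_0^\infty P(e^{iY}\lambda)f(\lambda)\,d\lambda\Big],$$

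the inner integral is at most $e^{C\ell}$ in modulus, while $\Pr\{|Y|>1\}\le2\exp\{-\ell^{1.8}/2\}$. The event $|Y|>1$ is therefore negligible.

For $|Y|\le1$, rotating the contour turns the inner integral into $\int_0^\infty P(\lambda)e^{-iY}f(e^{-iY}\lambda)\,d\lambda$. Here

$$|f(e^{-iY}\lambda)|\le C\lambda^{\alpha-1}e^{-(\lambda/\theta+\chi/\lambda)/2}.$$

Let $I=[\ell^{-0.6},C_4\ell]$ if $\chi>0$, and $I=(0,C_4\ell]$ if $\chi=0$. For large $C_4$, the part of the integral outside $I$ is negligible, and so is $\int_{I^c}P\,dF$. On $I$,

$$e^{-iY}f(e^{-iY}\lambda)=f(\lambda)\exp\Big\{-i\alpha Y-\frac\lambda\theta(e^{-iY}-1)-\frac\chi\lambda(e^{iY}-1)\Big\}.$$

The last factor is at most $e^{C\ell}$ in modulus for every real $Y$, so the restriction $|Y|\le1$ can be dropped again.

Apply Lemma 3 with $z=-\lambda/\theta$, $\eta=-\chi/\lambda$ and $\nu=-k-\alpha$. Because $\sigma^2\ell\to0$, we get

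$$\Lambda(DP)=(1+o(1))\int_IP\,e^{-\sigma^2(\lambda/\theta-k)^2/2}\,dF$$

up to a negligible term. The Gaussian factor is at least $e^{-C\ell^{0.2}}$ on $I$, so all negligible terms are absorbed. □

**Theorem 9.** Assume (B). With probability tending to one, every admissible $\sigma$ is smaller than $(\log T)^{-0.9}$.

*Proof:* In (3.2) take $\sigma=\ell^{-0.9}$, $m=\lceil h^2\rceil$ and $n=\lfloor\kappa\ell\rfloor-2m$. For real $v$ we have $v^{2m}e^{-\sigma^2v^2/2}\le(2m/\sigma^2)^m$. Lemma 8 and (3.7) now give

$$\Lambda(DP_2)\le2\Big(\frac{Cm}{\sigma^2\ell^2}\Big)^me^{C_3h^2}\le e^{-ch^3}\le\tau^{2(\kappa\ell-n)}.$$

By Theorem 7a), eventually $n+m+d<\hat\rho$. So Lemma 6 shows that (2.8) fails with probability tending to one. When it fails, no $\sigma'\ge\ell^{-0.9}$ is admissible. □

We have not optimized the exponent $0.9$. What matters below is that it exceeds $1/2$.

As an illustration, consider the motor portfolio of Johnson and Hey (1971) analyzed by Carriere. There $T=421{,}240$, $\hat m_1=.131735$ and $\hat m_2=.024132$. A gamma fit by moments gives $\theta\approx.0515$, so Lemma 1c) gives $\kappa\approx.108$. The leading term $\kappa\log T$ is about $1.4$, and the data have $\hat\rho=2$. At the asymptotic rate, each further component costs a factor $e^{1/\kappa}\approx10^4$ in portfolio size. Our remainder terms are not small at this sample size, and Theorem 9 does not conflict with Carriere's choice $\sigma=.45$.

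## 4. Asymptotic Error

Theorem 9 makes the components narrow. We will now show that only about $\sqrt\ell$ of them can lie in a fixed interval.

**Lemma 10.** Assume (B), and fix $0<\lambda_1<\lambda_2$ and $\varepsilon>0$. With probability tending to one, for every admissible $\sigma$, the number $J$ of atoms of $G_\sigma$ in $[\lambda_1,\lambda_2]$ satisfies

$$J\le(1+\varepsilon)\frac{\lambda_2-\lambda_1}{\pi}\sqrt{\frac{\kappa\ell}{\theta\lambda_1}}.$$

*Proof:* Work on the events of Lemma 5 and Theorems 7 and 9, and put $n=\lfloor\kappa\ell-\ell^{0.3}\rfloor$. Lemmas 5 and 8 with $k=0$ give

$$\int q^2\,dG_\sigma=\hat\Lambda(D(q^2))\ge e^{-C\ell^{0.2}}\Lambda(q^2)\qquad(\deg q\le n). \tag{4.1}$$

Let $J'=J-(\hat\rho-n)=J-O(\ell^{0.3})$. We may assume that $J'\ge2$. Fix $0<\eta<\lambda_1/2$. Take $q$ of degree $n$, with $\Lambda(q^2)=1$, whose zeros are the $\hat\rho-J$ atoms outside $[\lambda_1,\lambda_2]$ together with $J'$ equally spaced points spanning $[\lambda_1-\eta,\lambda_2+\eta]$. By (4.1), $\log|q(\lambda)|\ge-C\ell^{0.2}$ at some $\lambda\in[\lambda_1,\lambda_2]$.

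In (2.4), take $t=e^{-v}$ with $v=1/n+\sqrt{(|x|-\operatorname{Re}x)/(2n)}$, and use $t^2/(1-t^2)\le1/(2v)$. For $j\le n$ and bounded $x$ with $\operatorname{Re}x>0$, this gives

$$\log|L_j(x)|\le\sqrt{2n(|x|-\operatorname{Re}x)}+O(h)\le|\operatorname{Im}x|\sqrt{n/\operatorname{Re}x}+O(h).$$

Now use (2.6) with $\lambda_0=\eta$. The mean of $\log|q|$ on the circle $|z-\lambda|=\eta$ is at most

$$\frac{2\eta}\pi\sqrt{\frac n{\theta(\lambda_1-2\eta)}}+O(h).$$

By Jensen's formula, this mean equals $\log|q(\lambda)|+\sum\log(\eta/|z_j-\lambda|)$, where the sum runs over the zeros inside the circle. The equally spaced zeros alone contribute at least $2\eta J'/(\lambda_2-\lambda_1+2\eta)-O(h)$. Hence

$$J'\le\frac{\lambda_2-\lambda_1+2\eta}{\pi}\sqrt{\frac n{\theta(\lambda_1-2\eta)}}+O(\ell^{0.2}).$$

Choosing $\eta$ small proves the lemma. □

Write $\Delta_\sigma=\sup_{\lambda>0}|\tilde F_\sigma(\lambda)-F(\lambda)|$, and let $K\in(0,\infty]$ be the constant in (1.5). Suprema and infima over $\sigma$ range over all admissible values, including 0.

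**Theorem 11.** a) Under (A), $\limsup_{T\to\infty}\sqrt{\log T}\,\sup_\sigma\Delta_\sigma\le K$ almost surely.

b) Under (B), both $\sqrt{\log T}\,\inf_\sigma\Delta_\sigma$ and $\sqrt{\log T}\,\sup_\sigma\Delta_\sigma$ tend to $K$ in probability. Here $K=\infty$ exactly when $\chi=0$ and $\alpha<1/2$.

c) Under (B), $\inf_\sigma\sup_S|\tilde F_\sigma(S)-F(S)|\to1$ in probability, where $S$ ranges over Borel sets.

*Proof:* a) Assume $K<\infty$. Fix $0<\varepsilon<1$ and put $n=\lfloor(1-\varepsilon)\kappa\ell\rfloor$. Let $X=\pm\sqrt{2\lambda/\theta}$ with an independent fair sign. Write $E$ and $\tilde E$ for expectation when $\lambda$ has law $F$ and $\tilde F_\sigma$ respectively.

If $g$ is real of degree at most $2n+1$, the even part of $g(X)^2$ has the form $q_0(\lambda)^2+\lambda q_1(\lambda)^2$ with $\deg q_i\le n$. The law $\tilde F_\sigma$ reproduces the empirical moments involved, by Theorem 7a). So Lemma 5, with $D$ the identity, gives

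$$|\tilde Eg^2-Eg^2|\le T^{-c}Eg^2 \tag{4.2}$$

almost surely for large $T$, simultaneously for all admissible $\sigma$.

Let $H_j$ be the monic Hermite polynomials for the standard normal law. Then $EH_j(X)^2\le j!\,\ell^C$ for $j\le2n+1$. On $\lambda\le\lambda_0$, this follows from Cramér's inequality $H_j(x)^2\le Cj!\,e^{x^2/2}$. On $\lambda>\lambda_0$, the density of $X$ is at most a fixed polynomial times $e^{-x^2/2}$, and we use the recurrence $xH_j=H_{j+1}+jH_{j-1}$.

Put $e_j(s)=e^{-s^2/2}(is)^j/j!$ and $g_s=\sum_{j\le2n}e_j(s)H_j$. The same recurrence gives

$$\partial_sg_s-ixg_s=-e_{2n}(s)(sH_{2n}+iH_{2n+1}),\qquad g_0=1.$$

Therefore, for real $x$ and $s\ge0$,

$$|g_s(x)-e^{isx}|\le\int_0^s|e_{2n}(v)|\,\big(v|H_{2n}(x)|+|H_{2n+1}(x)|\big)\,dv.$$

The number $(2n)!\,|e_{2n}(v)|^2$ is the probability that a Poisson variable with mean $v^2$ equals $2n$. It is at most $e^{-cn}$ when $v^2\le2n(1-\varepsilon)$. For $s^2\le2n(1-\varepsilon)$, the function $g_s(X)-e^{isX}$ thus has $L^2$ norm at most $T^{-c}$ under $E$, and also under $\tilde E$ by (4.2). Applying (4.2) to $\operatorname{Re}g_s$ and $\operatorname{Im}g_s$, and using $\cos2sX=\operatorname{Re}\big((e^{isX})^2\big)$, we obtain

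$$|\tilde E\cos\omega X-E\cos\omega X|\le T^{-c}\qquad\text{for }|\omega|\le\Omega:=2\sqrt{2n(1-\varepsilon)}. \tag{4.3}$$

We now use Selberg's extremal functions (see Vaaler 1985). The indicator of $[-v,v]$ has a continuous integrable majorant and minorant, each at $L^1$ distance $2\pi/\Omega$ from it, whose Fourier transforms vanish at angular frequencies outside $[-\Omega,\Omega]$. Under $F$, the density of $X$ is at most $\sqrt{\theta/2}\,\sup\sqrt\lambda f(\lambda)$. Fourier inversion and (4.3) give, for $0\le v\le\ell$,

$$|\tilde F_\sigma(\theta v^2/2)-F(\theta v^2/2)|\le\frac{2\pi}\Omega\sqrt{\frac\theta2}\,\sup_\lambda\sqrt\lambda f(\lambda)+T^{-c}=\frac{K+o(1)}{(1-\varepsilon)\sqrt\ell}.$$

Monotonicity extends the bound to $v>\ell$, since $1-F(\theta\ell^2/2)\le T^{-c}$. Let $\varepsilon\to0$.

b) Work on the events of Theorem 9 and Lemma 10. Let $S_\sigma$ be the union of the intervals $[\beta e^{-\sigma h},\beta e^{\sigma h}]$ over the atoms $\beta$ of $G_\sigma$. Then

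$$\tilde F_\sigma(S_\sigma^c)\le\Pr\{|Z|>h\}=o(1/\ell). \tag{4.4}$$

At most $J$ of these intervals meet $[\lambda_1+\ell^{-1/2},\lambda_2-\ell^{-1/2}]$, and their total length is $O(\ell^{-0.4}h)=o(1)$. They leave at most $J+1$ gaps. One gap therefore has length at least

$$\frac{\pi-o(1)}{1+\varepsilon}\sqrt{\frac{\theta\lambda_1}{\kappa\ell}}.$$

The masses that $F$ and $\tilde F_\sigma$ give this gap differ by at most $2\Delta_\sigma$. By (4.4),

$$\sqrt\ell\,\inf_\sigma\Delta_\sigma\ge\frac{\pi}{2(1+\varepsilon)}\sqrt{\frac{\theta\lambda_1}\kappa}\,\min_{[\lambda_1,\lambda_2]}f-o(1).$$

Suitable $\lambda_1,\lambda_2,\varepsilon$ make the main term exceed any given number below $K$. Together with a), this proves the convergence. The criterion for $K=\infty$ can be read from (B).

c) The proof of b) shows that $F(S_\sigma\cap[\lambda_1,\lambda_2])=o(1)$, uniformly in $\sigma$. With (4.4), this gives

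$$\tilde F_\sigma(S_\sigma)-F(S_\sigma)\ge F([\lambda_1,\lambda_2])-o(1).$$

Let $\lambda_1\to0$ and $\lambda_2\to\infty$. □
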